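# Doubly Nonnegative and Completely Positive Relaxations of Polynomial Optimization Problems: Criteria for Convergence and Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a polynomial optimization problem (POP) in nonnegative variables can be solved through doubly nonnegative (DNN) or completely positive (CPP) matrices. We first treat the hierarchy of Lagrangian-DNN relaxations, whose convergence was left open by Arima, Kim, Kojima and Toh. Suppose that the leading forms of the equality constraints have no common nonzero root in the nonnegative orthant. Then the dense hierarchy converges for every objective if and only if no infeasible real solution of the equations lies in the monomial hull of the feasible region. Under the running intersection property, with a sphere constraint on each clique, the sparse hierarchy converges for every objective if and only if no feasible solution is carried to another solution of the equations by sign changes.

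We then consider the closed moment cone over the orthant for a set of monomials containing $1,x_1,\dots,x_n$, where $n\ge2$. It is a projection of a linear section of CPP and copositive cones, of any size, if and only if the set contains no further monomial. We also prove that completely positive tensors of orders two, three and four have strictly increasing modeling power.

**Keywords.** Polynomial optimization problem, Lagrangian-DNN relaxation, moment cone, completely positive cone, Positivstellensatz, conic lift.

**AMS Classification.** 90C22, 90C23, 90C26, 14P10.

## 1 Introduction

Burer [6] showed that a large class of quadratic optimization problems (QOPs) can be rewritten exactly as linear problems over the CPP cone. Replacing this cone by the DNN cone, which consists of the positive semidefinite matrices with nonnegative entries, gives relaxations suited to first-order algorithms. Arima, Kim, Kojima and Toh [2] carried this approach over to POPs. They obtained exactness from the moment cone of [1], and computable bounds from a hierarchy of sparse Lagrangian-SDP relaxations. For nonnegative variables, they noted that the moment cone lies in the cone of CPP moment matrices, which lies in the cone of DNN moment matrices. This paper examines what is lost in these inclusions.

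We deal with POPs of the form

$$\zeta^*=\inf\{f^0(x)\mid x\in\mathbb R^n_+,\ f^i(x)=0\ (i=1,\dots,m_0)\}.\tag{1}$$

Let $V\subset\mathbb R^n$ be the set of all real solutions of the equations, and $S=V\cap\mathbb R^n_+$ the feasible region. For compact $S$, define its *monomial hull* by

$$\widehat S=\{z\in\mathbb R^n:\ |z^\alpha|\le\max_{x\in S}x^\alpha\ \text{ for every }\alpha\in\mathbb Z^n_+\},\qquad \widehat\emptyset=\emptyset .$$

Our first purpose is to decide the convergence of the hierarchy of Lagrangian-DNN relaxations, which was proposed in Section 5 of [2] without a convergence guarantee. We say that it *converges* if its bounds tend to $\zeta^*$ for every objective with the prescribed sparsity. We prove the following.

- If the leading forms of the equations have no common zero in $\mathbb R^n_+\setminus\{0\}$, the dense hierarchy converges if and only if $V\cap\widehat S=S$ (Theorem 3.2). The set $V$ may be unbounded.
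- Under the running intersection property and the sphere constraints assumed in [2], the sparse hierarchy converges if and only if no $z\in V\setminus S$ has $(|z_1|,\dots,|z_n|)\in S$. This criterion is unchanged if CPP cones replace the DNN cones (Theorem 3.3).

The convergent hierarchies over the orthant in [11, 15] use multipliers in the manner of Pólya [18]. Krivine's theorem [13] gives convergence when upper bounds on the variables can be derived from the equations using nonnegative coefficients alone. Our conditions are necessary as well as sufficient, and they concern the hierarchy without multipliers.

Our second purpose is to decide whether the moment cone can be replaced by matrix cones of a fixed finite size. We allow any number of CPP, copositive and semidefinite constraints, with any auxiliary variables, and call such a description a *copositive lift*.

- For $n\ge2$, adding any monomial to $1,x_1,\dots,x_n$ produces a moment cone over $\mathbb R^n_+$ without a copositive lift. Over $\mathbb R^n$, the closed cone of all moments up to a given even degree has one exactly in Hilbert's cases (Theorem 4.1).
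- Completely positive tensors of order three represent strictly more cones than CPP matrices, and strictly fewer than tensors of order four (Theorem 4.2).

Thus the larger cones introduced in [1, 7, 17] cannot in general be avoided. The closest earlier results concern semidefinite lifts. Scheiderer [21] excluded them outside Hilbert's cases. Bodirsky, Kummer and Thom [5] characterized them for nonnegative polynomials with a given support and excluded them for the copositive cone of size at least five; see also [16]. By [5], copositive lifts are strictly more general than semidefinite lifts, so those results do not imply ours.

Section 2 fixes notation and lists the known facts that we use. Section 3 treats the Lagrangian-DNN hierarchy, and Section 4 the lifts of moment cones.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathcal A_\tau=\{\alpha\in\mathbb Z^n_+:|\alpha|\le\tau\}$. For a finite $\mathcal F\subset\mathbb Z^n_+$, let $x^{\square\mathcal F}=(x^{\alpha+\beta}:\alpha,\beta\in\mathcal F)$. We write $\mathbb R[x,\mathcal F]$ for the polynomials supported in $\mathcal F$, $\mathbb R_+[x,\mathcal F]$ for those with nonnegative coefficients, and $\mathbb{SOS}[x,\mathcal F]$ for the sums of squares (SOS) of elements of $\mathbb R[x,\mathcal F]$.

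For a point $z$, $|z|$ is the vector of absolute values. The symbol $\circ$ denotes the entrywise product, and $A_I$ a principal submatrix of $A$. The cone $\mathbb{CP}^r$ is generated by $bb^T$ $(b\in\mathbb R^r_+)$. Its dual is the copositive cone $\mathbb{COP}^r$.

### 2.2 Known results

**(P1)** [18] If a form is positive on $\mathbb R^n_+\setminus\{0\}$, its product with a large power of $x_1+\dots+x_n$ has all coefficients positive.

**(P2)** [3] Let $L$ be a linear functional on $\mathbb R[x]$ with $L(1)=1$, $L(p^2)\ge0$ for all $p$, and $|L(x^\alpha)|\le R^{|\alpha|}$ for all $\alpha$. Then $L$ is integration against a unique probability measure on $[-R,R]^n$.

**(P3)** [14] If $C^1,\dots,C^m$ have the running intersection property, compactly supported probability measures on the spaces $\mathbb R^{C^k}$ that agree on all overlaps are the marginals of one probability measure.

**(P4)** [4] A semialgebraic surjection has a semialgebraic right inverse, not necessarily continuous. A semialgebraic function satisfies a nontrivial polynomial equation, and on an open domain it is analytic on a dense open subset. If an irreducible polynomial $Q$ has a regular real zero (one with $\nabla Q\ne0$), every polynomial vanishing at all such zeros is a multiple of $Q$.

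**(P5)** (Hilbert; see [8]) Nonnegative polynomials of degree at most $2\tau$ on $\mathbb R^n$ are all SOS if $n=1$, $\tau=1$ or $(n,\tau)=(2,2)$. The polynomials

$$1+x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2,\qquad 1+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3$$

are nonnegative, vanish at the vector of ones, and are not SOS.

**(P6)** [5, Example 3.4] The Horn form $H(x)=(x_1+\dots+x_5)^2-4\sum_{j\in\mathbb Z/5}x_jx_{j+1}$ is nonnegative on $\mathbb R^5_+$, and $H(X_1^N,\dots,X_5^N)$ is not SOS for any $N\ge1$.

## 3 Convergence of the hierarchy of Lagrangian-DNN relaxations

### 3.1 The hierarchy and its limit

Let the nonempty cliques $C^1,\dots,C^m$ cover $\{1,\dots,n\}$. Let $\mathcal A^k_\tau$ consist of the $\alpha\in\mathcal A_\tau$ supported in $C^k$, where $\tau=\infty$ is allowed. The equations are divided into groups $I_1,\dots,I_m$, with $f^i\in\mathbb R[x,\mathcal A^k_\infty]$ of degree $d_i\ge1$ for $i\in I_k$. Objectives are taken from $\sum_k\mathbb R[x,\mathcal A^k_\infty]$. The *dense* case is $m=1$.

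**Condition (A)** For every $k<m$, the set $C^k\cap(C^{k+1}\cup\dots\cup C^m)$ lies in some $C^l$ with $l>k$.

**Condition (B)** Each group $I_k$ contains the equation $\rho_k-\sum_{j\in C^k}x_j^2=0$ for some $\rho_k>0$.

**Condition (C)** For each $k$, the leading forms of $f^i$ $(i\in I_k)$ have no common zero in $\mathbb R_+^{C^k}\setminus\{0\}$.

Conditions (A) and (B) are assumed in [2], and (B) implies (C).

Let the relaxation order $\omega$ be at least $\deg(f^0)/2$ and every $d_i$. The penalty polynomial of [2] is

$$h_\omega=\sum_{k=1}^m\ \sum_{i\in I_k}\ \sum_{\alpha\in\mathcal A^k_{\omega-d_i}}(x^\alpha f^i)^2 .$$

Let $\mathbb K_\omega$ be the cone of linear functionals $L$ on $\sum_k\mathbb R[x,\mathcal A^k_{2\omega}]$ for which every matrix $L(x^{\square\mathcal A^k_\omega})$ is DNN. The Lagrangian-DNN relaxation with multiplier $\lambda\ge0$ and its dual are

$$\eta_\omega(\lambda)=\inf\{L(f^0+\lambda h_\omega)\mid L\in\mathbb K_\omega,\ L(1)=1\},\tag{2}$$

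$$\eta_\omega(\lambda)=\sup\Big\{y\ \Big|\ f^0+\lambda h_\omega-y\in\sum_k\big(\mathbb{SOS}[x,\mathcal A^k_\omega]+\mathbb R_+[x,\mathcal A^k_{2\omega}]\big)\Big\}.\tag{3}$$

The values agree because integration over $[0,1]^n$ is strictly feasible in (2). They are nondecreasing in $\omega$ and $\lambda$. We denote their limit by $\eta_\infty$.

**Lemma 3.1.** *Suppose that Condition (C) holds. There is an $R\ge1$ such that, for all large $\omega$, every $L\in\mathbb K_\omega$ with $L(h_\omega)=0$ satisfies*

$$0\le L(x^\alpha)\le L(1)R^{|\alpha|}\qquad(\alpha\in\mathcal A^k_{2\omega},\ k=1,\dots,m).$$

*In particular, $S$ is compact.*

*Proof.* Fix $k$, and let $u=\sum_{j\in C^k}x_j$ and $d=\max_i d_i$. Apply (P1) to the leading form of $\sum_{i\in I_k}u^{2(d-d_i)}(f^i)^2$. After multiplication by a power of $u$, we obtain a polynomial $P$ of some degree $M$ with

$$P\ge a\,u^M-b(1+u+\dots+u^{M-1})$$

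coefficientwise, where $a,b>0$.

Let $2\omega\ge M$. Since $L$ vanishes on each square in $h_\omega$, the Cauchy–Schwarz inequality gives $L(x^\beta f^i)=0$ for $i\in I_k$ and $\beta\in\mathcal A^k_{2\omega-d_i}$. Hence $L(u^{2\omega-M}P)=0$. The numbers $t_j=L(u^j)\ge0$ therefore satisfy

$$a\,t_{2\omega}\le b\,(t_{2\omega-1}+\dots+t_{2\omega-M}).\tag{4}$$

Their Hankel matrix is positive semidefinite. Thus $t_{2j}^2\le t_{2j-2}t_{2j+2}$ and $t_{2j+1}^2\le t_{2j}t_{2j+2}$, and consequently

$$t_j\le t_0^{\,1-j/(2\omega)}\,t_{2\omega}^{\,j/(2\omega)}\qquad(0<j<2\omega).$$

If $t_0=0$, this and (4) show that all $t_j$ vanish. If $t_0=1$, they give $t_{2\omega}^{1/(2\omega)}\le R:=\max\{1,bM/a\}$, and so $t_j\le R^j$. Since $0\le L(x^\alpha)\le t_{|\alpha|}$, the bound follows on taking the largest $R$ over the cliques. Applying it to evaluations at points of $S$ shows that $S$ is bounded. □

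Let $\mathcal M$ be the set of compactly supported probability measures $\mu$ on $V$ such that $\int x^\alpha d\mu\ge0$ for all $\alpha\in\bigcup_k\mathcal A^k_\infty$.

**Theorem 3.1.** *Under Conditions (A) and (C), $\eta_\infty=\inf_{\mu\in\mathcal M}\int f^0d\mu$.*

*Proof.* Each $\mu\in\mathcal M$ is feasible in (2) with zero penalty, which proves $\le$. Conversely, let $c>\eta_\infty$ and fix a large $\omega$. For each $\lambda$, choose a feasible $L_\lambda$ with $L_\lambda(f^0+\lambda h_\omega)\le c$.

Suppose that $\|L_\lambda\|\to\infty$ along a sequence $\lambda\to\infty$. A limit point of $L_\lambda/\|L_\lambda\|$ is then a nonzero element of $\mathbb K_\omega$ vanishing on $1$ and $h_\omega$, contrary to Lemma 3.1. Hence the $L_\lambda$ have a limit point $L^\omega\in\mathbb K_\omega$, and

$$L^\omega(1)=1,\qquad L^\omega(h_\omega)=0,\qquad L^\omega(f^0)\le c .$$

By Lemma 3.1, a subsequence of the $L^\omega$ converges on every clique monomial as $\omega\to\infty$. By (P2), the limit is represented on each clique by a compactly supported probability measure, and these measures agree on overlaps. By (P3), they are the marginals of one measure $\mu$. Since $\int(f^i)^2d\mu=0$ for every $i$, we have $\mu\in\mathcal M$ and $\int f^0d\mu\le c$. □

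### 3.2 A necessary and sufficient condition in the dense case

We now locate the supports of measures with nonnegative moments. Assertion (i) below is a form of the Pringsheim and Perron–Frobenius principle that a dominant value is positive.

**Lemma 3.2.**

*(i) Let $\mu$ be a probability measure with compact support $Z$ and all moments nonnegative. If $P$ has nonnegative coefficients, then $\max_Z|P|$ is attained in $Z\cap\mathbb R^n_+$.*

*(ii) If $S\subset\mathbb R^n_+$ is compact and $z\in\widehat S$, there is a probability measure $\nu$ on $S$ with $|z^\alpha|\le\int x^\alpha d\nu$ for every $\alpha$.*

*Proof.* (i) Let $\rho=\max_Z|P|$. If $\max_ZP<\rho$, then $\int P^{2j+1}d\mu<0$ for large $j$, which is impossible. Thus $|1+P|$ attains its maximum on $Z$ exactly where $P=\rho$. The probability measures proportional to $(1+P)^{2j}\mu$ have nonnegative moments. Any weak limit point has the same property and is supported in $Z\cap\{P=\rho\}$.

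Repeat this step on the new measure with $x_1,\dots,x_n$ successively in place of $P$. Each step keeps the support inside the previous one and makes one more coordinate a nonnegative constant. The last measure is carried by a point of $Z\cap\{P=\rho\}\cap\mathbb R^n_+$.

(ii) Let $J$ be the support of $z$. Only exponents supported in $J$ matter, and we may assume $J\ne\emptyset$. Let $T$ be the convex hull of

$$\{t\in\mathbb R^J:\ \exp(t_j)\le x_j\ (j\in J)\ \text{ for some }x\in S\}.$$

It is nonempty, because $\prod_{j\in J}x_j>0$ somewhere on $S$. It is also bounded above and closed under decreasing coordinates.

If $\log|z_J|\notin\operatorname{cl}T$, a nonnegative vector separates this point strictly from $T$. Since $T$ is bounded above, we may increase the vector slightly to a positive rational one. An integer multiple $\alpha$ of it then satisfies $|z^\alpha|>\max_Sx^\alpha$, a contradiction.

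For each $t\in T$, the arithmetic-geometric mean inequality gives a probability measure $\nu_t$ on $S$ with $\exp(\alpha^Tt)\le\int x^\alpha d\nu_t$ for all $\alpha\in\mathbb Z^J_+$. Let $t\to\log|z_J|$ and take a weak limit point. □

**Theorem 3.2.** *Suppose that $m=1$ and that Condition (C) holds. The following are equivalent.*

*(i) $\eta_\infty=\zeta^*$ for every polynomial objective.*

*(ii) $V\cap\widehat S=S$.*

*(iii) Every polynomial that is positive on $S$ is the sum of an SOS polynomial, a polynomial with nonnegative coefficients, and an element of the ideal $(f^1,\dots,f^{m_0})$.*

*Whether or not they hold, $\eta_\infty=\zeta^*$ whenever $-f^0$ has nonnegative coefficients.*

*Proof.* (ii)⇒(i). By Lemma 3.2 (i), applied to monomials, every $\mu\in\mathcal M$ is supported in $V\cap\widehat S=S$. Theorem 3.1 gives (i).

(i)⇒(iii). If $f^0>0$ on the compact set $S$, then $\eta_\omega(\lambda)>0$ for some $\omega$ and $\lambda$. Problem (3) provides the representation.

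(iii)⇒(ii). Suppose that $z\in(V\cap\widehat S)\setminus S$. Take $\nu$ from Lemma 3.2 (ii), and let $\mu$ be the average of $\nu$ and the point mass at $z$. Then $\mu\in\mathcal M$, so every sum of the kind in (iii) has a nonnegative integral. By the Weierstrass theorem, some polynomial $f$ satisfies $0<f<1$ on $S$ and $f(z)<-1$. Its integral is negative, a contradiction.

The last assertion follows from Theorem 3.1 and Lemma 3.2 (i) with $P=-f^0$. □

**Example 3.1.** Consider the single equation $x_1^d+x_2^d+x_3^d=1$. For even $d$, the hierarchy does not converge, since $-S\subset V\cap\widehat S$. For odd $d$, Lemma 3.2 (ii) gives $\sum_j|z_j|^d\le1=\sum_jz_j^d$ for every $z\in V\cap\widehat S$. Hence $z\ge0$, and the hierarchy converges.

Convergence can nevertheless be slow. Let $d\ge3$ be odd and $f^0=x_1(x_1-x_2)^2$, so that $\zeta^*=0$. With $\delta^d=d/(8\omega)$, put mass $1/3$ at $(-\delta,\delta,1)$ and mass $2/3$ at $(\delta,\delta,(1-2\delta^d)^{1/d})$. Bernoulli's inequality gives $(1-2\delta^d)^{2\omega/d}\ge1/2$, so all moments of degree at most $2\omega$ are nonnegative. Therefore

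$$\eta_\omega(\lambda)\le-\tfrac43\big(d/(8\omega)\big)^{3/d}\qquad\text{for every }\lambda .$$

No positive rate exponent is valid for all convergent instances.

### 3.3 The sparse hierarchy with sphere constraints

**Lemma 3.3.** *Let $\mu$ be a probability measure with nonnegative moments on the sphere $\sum_jz_j^2=\rho$. Then almost every conditional measure of $\mu$ given $|z|$ has nonnegative moments and gives positive mass to $|z|$.*

*Proof.* Let $g$ be a polynomial that is positive on the simplex $\{u\ge0:\sum_ju_j=\rho\}$. By (P1), it agrees there with a polynomial having nonnegative coefficients. Hence $\int z^\alpha g(z_1^2,\dots,z_n^2)\,d\mu\ge0$. By approximation, this holds for every continuous $g\ge0$. The conditional expectation of each $z^\alpha$ is thus almost surely nonnegative. By Lemma 3.2 (i), the finite support of the conditional measure contains a nonnegative point, which must be $|z|$. □

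**Theorem 3.3.** *Suppose that Conditions (A) and (B) hold.*

*(i) The sparse hierarchy converges if and only if there is no $z\in V\setminus S$ with $|z|\in S$.*

*(ii) If such a $z$ exists, a gap remains for some quadratic objective, even if all matrices $L(x^{\square\mathcal A^k_\omega})$ in (2) are required to be CPP.*

*(iii) If $m=1$, then $\eta_\infty=\inf_{x\in S}\varphi(x)$, where*

$$\varphi(x)=\min\Big\{\sum_zw_zf^0(z)\ \Big|\ w\ge0,\ \sum_zw_z=1,\ \sum_zw_zz^\alpha\ge0\ \ (\alpha\in\{0,1\}^n)\Big\}$$

*and the sums run over the finitely many $z\in V$ with $|z|=x$.*

*Proof.* Let $\mu\in\mathcal M$, and apply Lemma 3.3 to each clique marginal. For almost every $z$, the point $|z|$ satisfies the equations of every group, so $|z|\in S$. Under the condition in (i), $\mu$ is therefore supported in $S$, and Theorem 3.1 gives convergence.

Now let $z\in V\setminus S$ and $|z|\in S$. Let $\mu$ put mass $1/2$ at each of these points. Its moment matrix of any order is $u_+u_+^T+u_-u_-^T$, where $u_\pm$ has the nonnegative entries $(|z^\alpha|\pm z^\alpha)/2$. Thus this matrix is CPP.

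Choose a clique $C^k$ in which $z$ has a negative coordinate. In these coordinates, any measure with the same moments of degree at most two as $\mu$ lies on the line through $z$ and $|z|$. This line meets the sphere only in those two points. A measure coming from $S$ would have to be concentrated at $|z|$, which gives the wrong mean. These moments can therefore be separated from the compact convex set of moments of probability measures on $S$. We obtain a quadratic $f^0$ in the variables $C^k$ with $\int f^0d\mu<\zeta^*$. This proves (i) and (ii).

For (iii), each feasible $w$ defines a measure in $\mathcal M$, because $z^{2\beta}=x^{2\beta}$ on its support. Conversely, Lemma 3.3 writes every $\mu\in\mathcal M$ as a mixture of such measures. Apply Theorem 3.1. □

The constraints defining $\varphi(x)$ are those of Delsarte's linear program [9], here imposed on the sign changes of $x$ that solve the equations.

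**Corollary 3.1.** *Let $m=1$, and let the constraints be a fixed sphere as in Condition (B) and $r$ further equations with prescribed positive degree bounds. If $2r\ge n$, the hierarchy converges for almost all coefficients. If $2r<n$, it fails to converge on a nonempty open set of coefficients.*

*Proof.* Fix a sign vector $\varepsilon$. If $\varepsilon\circ x\ne x$, the equations $f^i(x)=f^i(\varepsilon\circ x)=0$ $(i=1,\dots,r)$ impose $2r$ independent linear conditions on the coefficients. The sphere has dimension $n-1$. Hence the coefficients admitting such an $x$ form a semialgebraic set of positive codimension when $2r\ge n$.

If $2r<n$, let $x=(c,\dots,c)>0$ lie on the sphere and take $f^i=x_i-x_{2r+1}+x_{r+i}-c$. Let $\varepsilon$ change the signs of the coordinates $1,\dots,r,2r+1$. The $2r$ equations above and the sphere equation hold at $x$ with independent gradients. A positive solution therefore persists under small changes of the coefficients. Both assertions now follow from Theorem 3.3. □

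## 4 Copositive lifts of moment cones

A convex cone $\mathbb K$ has a *copositive lift* if

$$\mathbb K=\pi\big(\mathbb L\cap(\mathbb{CP}^r\times\mathbb{COP}^r)\big)\tag{5}$$

for some $r$, some linear subspace $\mathbb L$ and some linear map $\pi$. This is a lift in the sense of [10]. Using block diagonal matrices, we see that the class of such cones is closed under products, and hence under sums, intersections, linear images and linear preimages. It contains the polyhedral cones and the positive semidefinite cone $\{(I,-I)X(I,-I)^T:X\in\mathbb{CP}^{2r}\}$.

For $U\subset\mathbb R^n$, let $\mathbb M(\mathcal F,U)$ be the closed convex cone generated by $x^{\square\mathcal F}$ $(x\in U)$. When $U$ is a closed cone, this is the closure of the moment cone $\operatorname{co}\boldsymbol\Gamma^{\mathcal F}$ of [2].

**Theorem 4.1.**

*(i) Let $\mathcal F\supset\mathcal A_1$ be finite. Then $\mathbb M(\mathcal F,\mathbb R^n_+)$ has a copositive lift if and only if $n=1$ or $\mathcal F=\mathcal A_1$. In all other cases, no cone $\mathbb M(\mathcal F,U)$ with $(0,1)^n\subset U\subset\mathbb R^n_+$ has one.*

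*(ii) For $\tau\ge1$, $\mathbb M(\mathcal A_\tau,\mathbb R^n)$ has a copositive lift if and only if $n=1$, $\tau=1$ or $(n,\tau)=(2,2)$.*

**Example 4.1.** The $4\times4$ moment cone of Example 3.1 in [2] uses the monomials $1,x_1,x_2,x_1x_2$ on $\mathbb R^2_+$. It has no copositive lift, by Theorem 4.1 and Lemma 4.1 below. Taking $U=[0,1]^2$ gives the same conclusion for the moment cone of QOPs with constraints $x_3=x_1x_2$ and $0\le x_1,x_2\le1$.

We prove Theorem 4.1 in Section 4.3.

### 4.1 Sums of squares from a copositive lift

We call $u\in\mathbb R^r_+\setminus\{0\}$ a *zero* of a copositive matrix $A$ if $u^TAu=0$. If $I$ is its support, the optimality conditions at $u$ give $Au\ge0$, $(Au)_I=0$ and $A_I\succeq O$.

The first lemma shows that Theorem 4.1 also excludes lifts that are exact only up to closure, that is, only in their optimal values. Its description of faces of $\mathbb{COP}^r$ is in the spirit of [12].

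**Lemma 4.1.** *If $\mathbb K$ has a copositive lift, so do $\mathbb K^*$ and $\operatorname{cl}\mathbb K$.*

*Proof.* It suffices to lift the dual of $\mathbb G=\mathbb L\cap(\mathbb{CP}^r\times\mathbb{COP}^r)$, since $\mathbb K^*$ is a linear preimage of $\mathbb G^*$ and $\operatorname{cl}\mathbb K=\mathbb K^{**}$. Take $(\bar X,\bar A)$ in the relative interior of $\mathbb G$.

The zeros of a copositive $A$, together with $0$, form the union of the polyhedral cones $\ker A_I\cap\mathbb R^I_+$ with $A_I\succeq O$. The smallest face $\mathbb E$ of $\mathbb{CP}^r$ containing $\bar X$ is reached by taking exposed faces finitely many times. By induction, $\mathbb E$ is generated by the matrices $bb^T$ with $b$ in a finite union of polyhedral cones $U_j\mathbb R^s_+$. Hence $\mathbb E^*=\{Q:U_j^TQU_j\in\mathbb{COP}^s\text{ for all }j\}$.

Choose one zero $u_I$ of $\bar A$ for each support $I$ that occurs. Let $\mathcal J$ be the family of index sets containing no such $I$. We claim that $\mathbb G$ is described by

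$$(X,A)\in\mathbb L,\qquad X\in\mathbb E,\qquad Au_I\ge0\ \text{ for all }I,\qquad A_J\text{ copositive for all }J\in\mathcal J.\tag{6}$$

Points of $\mathbb G$ satisfy $X\in\mathbb E$ and $u_I^TAu_I=0$, because a relative interior point does. Hence they satisfy (6). Conversely, each $y\ge0$ can be written as $y'+u$, where $u$ is a nonnegative combination of the $u_I$ and $y'\ge0$ has support in $\mathcal J$. Under (6), $y^TAy=y'^TAy'+(2y'+u)^TAu\ge0$.

The point $(\bar X,\bar A)$ lies in the relative interior of each nonpolyhedral constraint in (6). By [19, Theorem 23.8], $\mathbb G^*$ is the sum of the duals of these constraints, each of which has a copositive lift. □

**Lemma 4.2.**

*(i) If $b>0$ and $B\succeq O$, then $B+tbb^T$ is CPP for all large $t$.*

*(ii) Let $A$ be copositive and $B$ symmetric. If $B_I\succeq O$ whenever $A_I\succeq O$, then $B+tA$ is copositive for all large $t$.*

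*Proof.* (i) Apply the identity $2cc^T+2s^2bb^T=(sb+c)(sb+c)^T+(sb-c)(sb-c)^T$, with $s$ large, to each rank-one term $cc^T$ of $B$.

(ii) By induction on the size, all proper principal submatrices of $B_t=B+tA$ are copositive for large $t$. Suppose that for every $t$ there is a unit vector $y_t\ge0$ with $y_t^TB_ty_t<0$. A limit point $u$ as $t\to\infty$ is a zero of $A$ with $u^TBu\le0$.

Let $(Au)_j=0$, and let $J$ be the support of $u$ together with $j$. Then $A_Ju_J=0$. Every vector in $\mathbb R^J$, or its negative, becomes nonnegative after adding a large multiple of $u_J$. Thus $A_J\succeq O$, and so $B_J\succeq O$. Now $u^TBu\le0$ forces $(Bu)_j=0$.

Since $Au\ge0$, it follows that $B_tu\ge0$ for large $t$. Write any $y\ge0$ as $y'+su$, where $s\ge0$ and $y'\ge0$ has a zero coordinate. Then $y^TB_ty\ge y'^TB_ty'\ge0$, a contradiction. □

For a semidefinite lift, all valid inequalities are SOS from one finite dimensional space of semialgebraic functions [21]. The next lemma gives the part of this property that survives for copositive lifts.

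**Lemma 4.3.** *Let $\mathbb K$ have a copositive lift, and let $v:U\to\mathbb K$ be semialgebraic. There are a finite semialgebraic partition of $U$ and a finite dimensional space $W$ of semialgebraic functions with the following property. If $P\in\mathbb K^*$ and $p=\langle P,v\rangle$ vanishes at some point of a cell $C$, then $p$ agrees on $C$ with an SOS of elements of $W$.*

*Proof.* By Carathéodory's theorem and (P4), we can write $v(x)=\pi(Y(x))$, where

$$Y(x)=\Big(\sum_jb_j(x)b_j(x)^T,\ A(x)\Big)\in\mathbb L .$$

Here the finitely many $b_j(x)\ge0$ and the copositive matrix $A(x)$ are semialgebraic in $x$. Partition $U$ according to the supports of the $b_j(x)$ and the family $\{I:A(x)_I\succeq O\}$. Let $W$ be spanned by the entries of the $b_j(x)$ and of the square roots $A(x)_I^{1/2}$, taken as zero where undefined.

Let $p(z)=0$ with $z\in C$. The SOS from $W$ form a closed cone of functions on $C$, since no nonzero positive semidefinite Gram matrix in a basis of $W|_C$ represents zero. If $p$ lies outside this cone, some linear functional $\Lambda$ is nonnegative on the cone and has $\Lambda(p)<0$. As the space of functions involved is finite dimensional, we may take $\Lambda$ to be a finite linear combination of evaluations in $C$.

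Then $\Lambda(Y)\in\mathbb L$. Each $\Lambda(b_jb_j^T)$ is positive semidefinite and vanishes outside the support of $b_j(z)$. Also $\Lambda(A)_I\succeq O$ whenever $A(z)_I\succeq O$. By Lemma 4.2, $\Lambda(Y)+tY(z)\in\mathbb{CP}^r\times\mathbb{COP}^r$ for large $t$. Applying $\pi$ and $P$ gives $0\le\Lambda(p)+tp(z)=\Lambda(p)$, a contradiction. □

### 4.2 Reducing semialgebraic functions to monomials

We write $X^N=(X_1^N,\dots,X_n^N)$. For semidefinite lifts, the following conclusions hold without assuming a zero; see [5] for (i) and [21] for (ii).

**Lemma 4.4.**

*(i) Let $v$ be a vector of monomials and $(0,1)^n\subset U\subset\mathbb R^n_+$. Suppose that the closed convex cone generated by $v(U)$ has a copositive lift. Then there is an $N$ such that $p(X^N)$ is SOS for every linear combination $p$ of these monomials that is nonnegative on $\mathbb R^n_+$ and has a zero $z>0$.*

*(ii) If $\mathbb M(\mathcal A_\tau,\mathbb R^n)$ has a copositive lift, every nonnegative polynomial of degree at most $2\tau$ with a real zero is SOS.*

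*Proof.* (i) Fix $a_1,\dots,a_n>0$ linearly independent over $\mathbb Q$, and let $D_\sigma=\operatorname{diag}(\sigma^{a_1},\dots,\sigma^{a_n})$. As $\sigma\downarrow0$, a nonzero polynomial evaluated at $D_\sigma x$ is dominated by one term, the same for every $x>0$. Call a semialgebraic set *large* if, for each $x>0$, it contains $D_\sigma x$ for all small $\sigma$. Every semialgebraic set or its complement is then large. Considering sublevel sets, we see that every semialgebraic function has a limit in $[-\infty,\infty]$ along $D_\sigma x$, independent of $x>0$.

Let $w$ be semialgebraic and nonzero on a large set. It satisfies a nontrivial equation $\sum_jP_jw^j=0$. No single term can dominate all the others, so the ratio of some two terms has a finite nonzero limit. Hence

$$\sigma^{-a^T\gamma}\,w(D_\sigma x)\to c\,x^\gamma\qquad(x>0)\tag{7}$$

for some $\gamma\in\mathbb Q^n$ and $c\ne0$.

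Apply Lemma 4.3 on $(0,1)^n$, and let $C$ be the large cell. Functions with different exponents in (7) are linearly independent, so only finitely many exponents occur in $W$. Choose one $w_\gamma\in W$ for each, with $c=1$. Successive cancellation of leading terms shows that every element of $W$ is a combination of the $w_\gamma$ on a common large set $C'\subset C$.

For small $\sigma$, the polynomial $p(D_\sigma^{-1}x)$ is a combination of the same monomials, is nonnegative on $U$, and vanishes at $D_\sigma z\in C$. By Lemma 4.3, there is a $B_\sigma\succeq O$ such that

$$p(x)=w^\sigma(x)^TB_\sigma w^\sigma(x)\quad\text{whenever }D_\sigma x\in C',$$

where $w^\sigma(x)=(\sigma^{-a^T\gamma}w_\gamma(D_\sigma x))_\gamma\to(x^\gamma)_\gamma$. Evaluate this identity at finitely many positive points where the vectors $(x^\gamma)_\gamma$ form a basis. It follows that $B_\sigma$ stays bounded.

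A limit point expresses $p$ as an SOS of combinations of the $x^\gamma$. If $N$ clears their denominators, $p(X^N)$ is an SOS of Laurent polynomials. No negative power occurs, since the lowest powers of a variable cannot cancel in a sum of squares.

(ii) Choose an interior point $z_0$ of a cell near which all functions in $W$ are analytic. Their germs have a basis whose lowest homogeneous Taylor terms are linearly independent. Repeat the preceding argument with $z_0+\sigma x$ in place of $D_\sigma x$. The rescaled basis now converges to these Taylor terms, which are polynomials. □

### 4.3 Lagrangian functions without a uniform certificate

The obstruction over the orthant comes from a hypersurface that acquires an additional nonnegative point in a limit. Scheiderer [20] found a related growth of SOS degrees for degenerating curves of genus one.

**Lemma 4.5.** *Let $Q$ be an irreducible polynomial with $Q(0)=0$ and with a regular real zero. Let $G$ be a polynomial with $G(0)<0$. For all small $\delta>0$, no SOS of polynomials of degree at most $\deg Q$ agrees with $G$ on the real hypersurface $Q=\delta$.*

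*Proof.* Let $w$ be a vector of polynomials that, together with $Q$, form a basis of the polynomials of degree at most $\deg Q$. The same holds with $Q-\delta$ in place of $Q$ for small $\delta$. If the lemma fails, then along a sequence $\delta\downarrow0$ we have $G=w^TB_\delta w$ on $\{Q=\delta\}$, with $B_\delta\succeq O$.

By (P4), the vectors $w(z)$ at the regular real zeros $z$ of $Q$ span the whole space. Each such zero is a limit of points of $\{Q=\delta\}$. Hence the $B_\delta$ are bounded. For a limit point $B\succeq O$, the polynomial $G-w^TBw$ vanishes at all regular real zeros of $Q$, so it is a multiple of $Q$. Evaluating at the origin gives $G(0)\ge0$, a contradiction. □

*Proof of Theorem 4.1.* (i) If $\mathcal F=\mathcal A_1$, the cone is $\mathbb{CP}^{n+1}$. If $n=1$, its dual is described by the condition that $p(X^2)$ is SOS, and Lemma 4.1 gives a lift.

Otherwise, $n\ge2$ and $\mathcal F$ contains an $\alpha$ with $|\alpha|\ge2$. Suppose that $\mathbb M(\mathcal F,U)$ has a copositive lift, and take $N$ from Lemma 4.4. Number the variables so that the support of $\alpha$ is $\{1,\dots,k'\}$, and let $k=\max\{k',2\}$. We use only $x_1,\dots,x_k$; the other variables can be fixed at $1$. Define

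$$\ell=x_1+\dots+x_k,\qquad q=x^\alpha-\ell,\qquad g=\begin{cases}\ell&(k'\ge2),\\ x_1+(5x_2-\tfrac12)^2&(k'=1).\end{cases}$$

For $0<\delta<1/10$, consider the Lagrangian function

$$p=g+\lambda(q-\delta)^2\in\mathbb R[x,\mathcal F+\mathcal F].$$

It is coercive on $\mathbb R^k_+$. We claim that, for large $\lambda$, its minimum $\theta$ exceeds $1$ and is attained at a positive point. The equation $q=\delta$ has a nonnegative solution, while $p\ge\lambda\delta^2$ wherever $q\le0$. Hence $q>0$ at every minimizer for large $\lambda$.

If $k'\ge2$, then $q>0$ forces $x>0$ and $\ell^{|\alpha|}\ge x^\alpha>\ell$. Thus $g>1$.

If $k'=1$, then $q>0$ forces $x_1>1$. Thus $g>1$, and $g>5/4$ if $x_2=0$. On the other hand, the solution of $q=\delta$ with $x_2=1/10$ and $x_1>1$ satisfies

$$x_1-1\le x_1^{|\alpha|}-x_1=\tfrac1{10}+\delta .$$

There $p=x_1<5/4$, so every minimizer has $x_2>0$. This proves the claim.

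By Lemma 4.4, $p(X^N)-\theta$ is SOS, and so is $p(X^N)-1$. The polynomials being squared have degree at most $N|\alpha|$. Put

$$Q=q(X^N)=X^{N\alpha}-\sum_{j=1}^kX_j^N,\qquad G=g(X^N)-1 .$$

For every $\delta\in(0,1/10)$, $G$ thus agrees on $\{Q=\delta\}$ with an SOS of polynomials of degree at most $\deg Q$. Moreover, $Q(0)=0$ and $G(0)<0$. The restriction $t^{N|\alpha|}-kt^N$ of $Q$ to the diagonal has a simple positive root, which gives a regular zero.

It remains to check irreducibility. The substitution $X_1=T$, $X_j=TY_j$ $(j\ge2)$ is an isomorphism of Laurent polynomial rings. It turns $Q/X_1^N$ into

$$T^{N(|\alpha|-1)}\prod_{j\ge2}Y_j^{N\alpha_j}-\Big(1+\sum_{j\ge2}Y_j^N\Big).$$

As a polynomial in $T$, this has a unit as its leading coefficient and a squarefree nonunit as its constant term. It is irreducible by Eisenstein's criterion. No variable divides $Q$, so $Q$ is irreducible in the polynomial ring too. This contradicts Lemma 4.5.

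(ii) In Hilbert's cases, the dual cone is described by an SOS condition, and Lemma 4.1 gives a lift. In all other cases, one of the polynomials in (P5) contradicts Lemma 4.4 (ii). □

### 4.4 Completely positive tensors of higher order

Let $\mathbb{CP}^r_d$ be the closed cone generated by $b^{\otimes d}$ $(b\in\mathbb R^r_+)$. Let $\mathcal T_d$ be the class of linear images of linear sections of these cones, with $r$ arbitrary. Contraction with the vector of ones shows that $\mathcal T_d\subset\mathcal T_{d+1}$.

**Lemma 4.6.** *Let $T$ be a cubic form that is nonnegative near a zero $b$. Near $b$, it is an SOS of analytic functions and its zero set coincides with a linear subspace.*

*Proof.* Choose affine coordinates $(y,y')$ centered at $b$ in which the quadratic part of $T$ is $\|y\|^2$. The cubic $T(0,y')$ is odd and locally nonnegative, so it vanishes. Let $y^Tc(y')$ be the part of $T$ linear in $y$, where $c$ is quadratic. At $y=-c(y')/2$, we have $T=-\|c(y')\|^2/4+O(\|y'\|^5)$. Hence $c=0$.

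Thus $T=y^TM(y,y')y$, where $M$ is an affine symmetric matrix with $M(0)=I$. Its square root is analytic near $0$, and the local zero set is $y=0$. This affine subspace is linear because $T$ is homogeneous. □

**Theorem 4.2.** *We have $\mathcal T_2\subsetneq\mathcal T_3\subsetneq\mathcal T_4=\mathcal T_5=\cdots$. More precisely:*

*(i) $\mathbb{CP}^6_3$ has no copositive lift.*

*(ii) $\mathbb{CP}^5_4\notin\mathcal T_3$.*

*(iii) $\mathcal T_4$ contains every closed pointed convex semialgebraic cone.*

*Proof.* (i) Suppose that there is a lift, and take $N$ from Lemma 4.4. We may assume that $N$ is even. The form $X_1^NH(X^N)$ is not SOS: the polynomials being squared would be divisible by $X_1^{N/2}$, contrary to (P6). Let $\ell=x_1+\dots+x_5$. Since the SOS cone is closed, $p_0(X^N)$ is not SOS for $p_0=x_1H+\delta\ell^3$ and some small $\delta>0$.

The form $s=\ell^2-4(x_1^2+\dots+x_5^2)$ is positive at the vector of ones and nonpositive on the boundary of $\mathbb R^5_+$. Hence the maximum $c>0$ of $x_6s/(p_0+x_6^3)$ on the simplex is attained at a positive point. Lemma 4.4 applies to $p=p_0+x_6^3-x_6s/c$. Setting $X_6=0$ shows that $p_0(X^N)$ is SOS, a contradiction.

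(ii) Suppose that there is a lift over $\mathbb{CP}^r_3$. As in Lemma 4.3, choose semialgebraic preimages $\sum_jb_j(x)^{\otimes3}$ of $(1,x)^{\otimes4}$. On a small ball around some $z\in\mathbb R^4$ with $z>0$, the $b_j$ are analytic and have constant supports. Collect their positive coordinates in a vector $b(x)$, and let $E$ be the span of its values on the ball.

Let $\mathbb T$ be the closed cone of cubic forms on $E$ that are nonnegative on the nonnegative vectors of $E$. If $T\in\mathbb T$ and $T(b(x))\equiv0$, Lemma 4.6 and analyticity place all $b(x)$ in a linear subspace of zeros of $T$. Thus $T=0$. Consequently, the cone of functions $\{T(b(\cdot)):T\in\mathbb T\}$ is closed.

Every nonnegative quartic $p$ belongs to this cone. Otherwise a finite combination $\Lambda$ of evaluations would be nonnegative on the cone and have $\Lambda(p)<0$. By duality, each $\Lambda(b_j^{\otimes3})$ would lie in $\mathbb{CP}^r_3$. Their sum satisfies the linear constraints of the lift, which would give $\Lambda(p)\ge0$.

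Now let $c$ be the homogenization of the quartic in (P5), and take $p(x)=c(x-z)$. By Lemma 4.6, $p$ is an SOS of analytic functions near $z$. Their lowest Taylor terms make $c$ an SOS, a contradiction.

(iii) This follows from the face construction of [2, 17]. A compact base of the cone is a finite union of sets defined by weak polynomial inequalities [4]. Introduce squared slack variables, variables for monomials, a translation and scaling, and one linear slack variable. Each piece then becomes a linear image of a subset $Z$ of the standard simplex defined by homogeneous quadratic equations $q_i=0$.

The tensors in $\mathbb{CP}^r_4$ annihilated by $\sum_iq_i^2$ form the cone generated by $b^{\otimes4}$ $(b\in Z)$. Three contractions map it onto the cone generated by $Z$. Finally, $\mathcal T_4$ is closed under sums, because a product of tensor cones is obtained by setting the mixed entries of a larger tensor to zero. Applying (iii) to $\mathbb{CP}^r_d$ gives $\mathcal T_d=\mathcal T_4$ for $d\ge4$. □

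## 5 Concluding remarks

Two ways of handling nonnegative variables were suggested in [2]: squared slack variables with SDP cones, and DNN cones without new variables. Under Conditions (A) and (B), Theorem 3.3 identifies exactly when the second one converges. When it fails, even CPP moment matrices do not close the gap. Theorem 4.1 shows in addition that the exact CPP description of the moment cone is special to quadratic and univariate problems, among monomial sets containing $1,x_1,\dots,x_n$.

Three questions are not settled here. For the sparse hierarchy under Conditions (A) and (C) alone, Theorem 3.1 gives the limit, but we have no geometric criterion for convergence. We also have no criterion for the CPP hierarchy without sphere constraints. Finally, we do not know whether tensors of order three suffice for the cone in Example 4.1.
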